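\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{A lower bound with exponent $2/3$ for non-smooth convex optimization under positive Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bento, Ferreira and Melo proved that, under non-negative sectional curvature, the subgradient method minimizes a Lipschitz convex function to relative accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-2})$ iterations in every dimension. We ask how much of this survives when only the Ricci curvature is non-negative. For large $n$ and $n^{-1/2}\le\varepsilon\le(\log n)^{-C}$, with $C$ an absolute constant, we construct a complete metric of positive Ricci curvature on $\R^n$ for which every first-order method needs $(n/\varepsilon)^{2/3}/(\log n)^{C}$ oracle calls in the worst case. The method may be randomized and may know the metric. In the other direction, $\mathcal O((n/\varepsilon)\log(2/\varepsilon))$ calls suffice on every complete $n$-manifold with non-negative Ricci curvature. If, in addition, the sectional curvature is at most $R^{-2}$, where $R$ bounds the distance to a minimizer, then $\mathcal O(\sqrt n/\varepsilon^2)$ calls suffice. The gap between the exponents $2/3$ and $1$ remains open.\\

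\noindent{\bf keywords:} Complexity, lower bound, subgradient method, Ricci curvature, warped product.
\end{abstract}

\section{Introduction}

The cost of convex optimization on a Riemannian manifold depends on its curvature. Consider a convex function with Lipschitz constant $\tau$ and a minimizer within distance $R$ of the initial point, and suppose that an error $\varepsilon\tau R$ is tolerated. The Riemannian subgradient method was introduced in \cite{FO}. Bento, Ferreira and Melo \cite[Theorems 3 and 4]{BFM} showed that it solves this problem in $\mathcal O(\varepsilon^{-2})$ iterations on every complete manifold with non-negative sectional curvature. The rate is optimal already in Euclidean spaces of dimension at least $\varepsilon^{-2}$; see \cite{NY}. What might still be improved is the hypothesis, and the natural candidate is non-negative Ricci curvature.

Under a negative lower bound on the sectional curvature, the estimates of \cite{ZS,FLP} contain a factor that grows with $R$. Lower bounds showing that negative curvature does make optimization harder were obtained in \cite{HM,CB22,CB23}, using the exponential volume growth of balls. The sharp dimension-free deterministic complexity in hyperbolic spaces was found recently in \cite{Wu,Cr}. These are the closest results to ours. None of them applies under non-negative Ricci curvature, where balls have at most Euclidean volume. For that class we know of no published lower bound beyond the Euclidean one.

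In this paper, we prove that $(n/\varepsilon)^{2/3}$ oracle calls, up to a power of $\log n$, are necessary on some complete $n$-manifold with positive Ricci curvature, provided $n$ is large and $n^{-1/2}\le\varepsilon\le(\log n)^{-C}$ (Theorem~\ref{th:main}). The manifold depends on $n$ and $\varepsilon$ but not on the method, and the functions are convex and Lipschitz on all of it. Up to logarithms, the bound exceeds the Euclidean complexity by the factor $(n\varepsilon^2)^{2/3}$. For comparison we give two short upper bounds. The first is of order $(n/\varepsilon)\log(2/\varepsilon)$ and holds whenever $\Ric\ge0$. The second is of order $\sqrt n/\varepsilon^2$ and holds if the sectional curvature is also at most $R^{-2}$. Our example shows that this extra hypothesis cannot be dropped.

The main difficulty is to go beyond $\sqrt n$, and we describe the idea informally. When $\Ric\ge0$, the Riccati equation bounds the integral of the squared Hessian of the distance by $\mathcal O(n)$ along the middle half of a minimal geodesic of unit length. This leaves room for only about $\sqrt n$ successive hyperbolic branchings. We therefore place the branchings along a curve that turns at many scales, so that no geodesic follows it for long. Away from the curve the branchings are blurred, and a method could try to pass many of them at once. To prevent this, we make the blurred layers almost parallel to the direction of descent. Crossing a layer then becomes a problem of high relative accuracy, and its solution can be hidden in a maximum, as in \cite{NY}.

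Section~\ref{sec:aux} collects the geometric tools and states the problem. Section~\ref{sec:upper} contains the upper bounds. Sections~\ref{sec:X} and~\ref{sec:f} construct a Hadamard manifold and a hard family of functions on it. Section~\ref{sec:ricci} passes to positive Ricci curvature and proves the main theorem. The last section lists what remains open.

\section{Notations and basic results}\label{sec:aux}

We refer to \cite{Pe} for Riemannian geometry and to \cite{BO} for warped products. Balls $B(p,R)$ are closed. We write $\Rm(Z,Z')$ for the sectional curvature of the plane $Z\wedge Z'$ multiplied by $\|Z\wedge Z'\|^2$. A function is \emph{convex} if it is convex along every geodesic. For a continuous function $F$ and $Z\in T_xM$, put
\[
F''(Z):=\liminf_{s\to0}s^{-2}\big[F(\exp_x sZ)+F(\exp_x(-sZ))-2F(x)\big].
\]
This quantity is superadditive in $F$. For a maximum, it is at least the corresponding quantity for any term that is active at $x$. By the classical theorem of Schwarz, $F$ is convex if $F''\ge0$ everywhere. On a Hadamard manifold, $\frac12d^2(\cdot,o)$ has Hessian at least the metric, and the distance to a closed convex set is convex, and is $C^1$ off the set.

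Let $\cB$ be a Euclidean space and let $\phi_j=e^{a_j}$, $j=1,\dots,N$, be smooth functions on $\cB$ that are bounded away from zero. Consider $X=\cB\times\R^N$, with points $x=(b,\xi)$ and the complete metric $g_\cB+\sum_j\phi_j^2d\xi_j^2$. Tangent vectors are written $Z=(\beta,v)$, where $\beta=\dot b$ and $v_j=\phi_j\dot\xi_j$. The geodesic equations are
\begin{equation}\label{eq:geo}
\ddot b=\sum_jv_j^2\grad a_j,\qquad \phi_j^2\dot\xi_j=\text{const}.
\end{equation}
With $\partial$ denoting ordinary derivatives, a smooth function $F$ of $b$ alone therefore satisfies
\begin{equation}\label{eq:base}
F''(Z)=\partial^2F(\beta,\beta)+\sum_j\langle\grad F,\grad a_j\rangle v_j^2 .
\end{equation}
The warped product formulas give
\begin{align}
\Rm(Z,Z')&=-\sum_j\frac{\partial^2\phi_j(v_j'\beta-v_j\beta',v_j'\beta-v_j\beta')}{\phi_j}
-\sum_{i<j}\langle\grad a_i,\grad a_j\rangle(v_iv_j'-v_jv_i')^2,\label{eq:sec}\\
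\Ric(Z,Z)&=-\sum_j\frac{\partial^2\phi_j(\beta,\beta)}{\phi_j}
-\sum_j\Big[\frac{\Delta_\cB\phi_j}{\phi_j}+\sum_{i\ne j}\langle\grad a_i,\grad a_j\rangle\Big]v_j^2.\label{eq:ric}
\end{align}
The next lemma measures, using first derivatives of $u$ only, how the convexity of $u$ changes when the coordinates $\xi_j$ are reparametrized.

\begin{lemma}\label{le:rep}
Assume that $X$ is a Hadamard manifold. Let $K(b,\xi)=(b,K_1(\xi_1),\dots,K_N(\xi_N))$, where each $K_j$ is smooth, and let $u$ be convex on $X$ and differentiable at $y=K(x)$. Then
\[
(u\circ K)''(Z)\ge\sum_j\Big[(1-K_j'^2)\langle\grad u(y),\grad a_j\rangle+K_j''\,\phi_j^{-2}\,\partial_{\xi_j}u(y)\Big]v_j^2 .
\]
\end{lemma}
\begin{proof}
Let $c(s)=K(\exp_xsZ)$. By \eqref{eq:geo}, the covariant acceleration of $c$ has base component $\sum_j(1-K_j'^2)v_j^2\grad a_j$ and $\xi_j$-component $K_j''\dot\xi_j^2$. Now expand the right side of $u(c(s))\ge u(y)+\langle\grad u(y),\exp_y^{-1}c(s)\rangle$ to second order.
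\end{proof}

We study the problem
\begin{equation}\label{eq:P}
\text{find } p\in M \text{ such that } f(p)-f^*\le\varepsilon\tau R .
\end{equation}
Here $M$ is complete and connected, of dimension $n\ge2$, and $0<\varepsilon\le1$. The function $f:M\to\R$ is convex and $\tau$-Lipschitz, and attains its minimum $f^*$ at some $p^*\in B(p_0,R)$. An \emph{oracle} for $f$ assigns to each $p$ the value $f(p)$ and one subgradient at $p$. A \emph{first-order method} knows $M,p_0,\tau,R,\varepsilon$, calls the oracle at arbitrary adaptively chosen points, and outputs a point. It may use randomness and unlimited computation. It \emph{solves} \eqref{eq:P} if, for every such $f$ and every oracle for $f$, it succeeds with probability at least $1/2$. We count its maximal number of calls.

\section{Iteration-complexity analysis}

We begin with the upper bounds, which are adaptations of standard arguments. The other three subsections prove the lower bound.

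\subsection{Upper bounds}\label{sec:upper}

The following is a multiplicative weights method \cite{AHK}. It is close in spirit to the centerpoint method of \cite{Ru}.
\\[3mm]
\fbox{\begin{minipage}{5.9in}
{\bf Weighted mean method}
\begin{itemize}
\item[(0)] Let $\mathcal N$ be a maximal $\varepsilon R/2$-separated subset of $B(p_0,R)$, with uniform probability weights $m_q$;
\item[(1)] query a minimizer $p$ of $\sum_qm_qd^2(\cdot,q)$, obtaining a subgradient $s$, and choose vectors $v_q$ with $\exp_pv_q=q$ and $\|v_q\|=d(p,q)$;
\item[(2)] multiply each $m_q$ by $1-\langle s,v_q\rangle/(3\tau R)$ and return to step 1.
\end{itemize}
\end{minipage}}

\begin{proposition}\label{pr:upper}
Assume that $\Ric\ge0$.
\begin{itemize}
\item[(i)] One of the first $1+7(n/\varepsilon)\log(9/\varepsilon)$ queries of the weighted mean method satisfies \eqref{eq:P}.
\item[(ii)] If the sectional curvature is at most $R^{-2}$ on $B(p_0,3R)$, then one of the first $1+3\sqrt n/\varepsilon^2$ iterates of the subgradient method with steps of length $\varepsilon R/(3\sqrt n)$ satisfies \eqref{eq:P}.
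\end{itemize}
\end{proposition}
\begin{proof}
(i) The Bishop--Gromov inequality gives $|\mathcal N|\le(9/\varepsilon)^n$. Comparing $p$ with $p_0$ shows that $p$ is within $R$ of some point of $\mathcal N$, so $\|v_q\|\le3R$ for all $q$. The first variation formula gives $\sum_qm_qv_q=0$. Hence the weights remain a probability vector. Fix $q\in\mathcal N$ within $\varepsilon R/2$ of $p^*$. If $p$ violates \eqref{eq:P}, then $-\langle s,v_q\rangle\ge f(p)-f(q)\ge\varepsilon\tau R/2$. So $m_q$ is multiplied by at least $1+\varepsilon/6\ge e^{\varepsilon/7}$, and the claim follows from $m_q\le1$.

(ii) The hypotheses force the sectional curvature to be at least $-(n-2)R^{-2}$ on $B(p_0,3R)$. Thus $\Hess\frac12d^2(\cdot,p^*)\le3\sqrt n$ on $B(p^*,2R)$, in the sense of support functions. As in \cite{ZS,FLP}, a step of length $h=\varepsilon R/(3\sqrt n)$ from a point of $B(p^*,R)$ violating \eqref{eq:P} decreases $d^2(\cdot,p^*)$ by at least $2h\varepsilon R-3\sqrt nh^2=\varepsilon^2R^2/(3\sqrt n)$.
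\end{proof}

\subsection{A Hadamard manifold with a convex weight}\label{sec:X}

Fix a large integer $k$ and set
\[
\alpha=2^{-k},\quad \ell=\alpha^2,\quad\sigma=\alpha^4,\quad\theta=\alpha^{50},\quad N=\lfloor1/(40\sigma)\rfloor,\quad t_j=40\sigma j\quad(1\le j\le N).
\]
The letters $c,C$ denote positive absolute constants, which may change from line to line. \emph{We write $A\lesssim A'$ if $A\le k^CA'$ for all large $k$.} In this subsection we build a manifold with $N$ branchings whose Ricci curvature is compensated by $k^C\alpha^{-6}$ times the Hessian of a convex function. Since $N$ has order $\alpha^{-4}$, this is the origin of the exponent $2/3$.

Let $\cB=\R\times\R^{4k+2}$, with points $b=(t,z)$ and metric $g_\cB=dt^2+\alpha^2|dz|^2$. The symbols $|\cdot|$ and $\partial$ always refer to the coordinates $(t,z)$, without the factor $\alpha$. Thus
\[
\langle\grad F,\grad G\rangle=\partial_tF\,\partial_tG+\alpha^{-2}\partial_zF\cdot\partial_zG
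\]
for functions on $\cB$. We use a lacunary helix, of the kind familiar from snowflake embeddings \cite{As}. With $\sigma_i=2^i\sigma$ and $\eta=1/(10\sqrt{2k+1})$, let
\[
\gamma(t)=\eta\big(\sigma_i\cos(t/\sigma_i),\ \sigma_i\sin(t/\sigma_i)\big)_{i=0}^{2k}.
\]
Then $|\gamma'|=1/10$ and $|\gamma|\le\ell/5$. Fix a smooth convex function $\varrho$ on $[0,\infty)$ with $\varrho=1$ on $[0,1/2]$ and $\varrho(s)=s$ for $s\ge3/2$. Define on $\cB$
\begin{gather*}
\zeta=z-\gamma(t),\qquad r=\sigma+|\zeta|,\qquad \zeta_j=z-\gamma(t_j),\qquad h_j=t-t_j,\\
\rho_j=\sigma\varrho(|\zeta_j|/\sigma),\qquad D_j=(h_j^2+\rho_j^2)^{1/2},\qquad\omega=\sigma\sum_jD_j^{-2}.
\end{gather*}
Let $\mathsf Y$ be a random variable on $(-1,1)$ with density proportional to $e^{-1/(1-y^2)}$, and put
\[
P(h,\rho)=\theta+\mathbb E(h+\rho \mathsf Y)_+,\qquad P_j=P(h_j,\rho_j),\qquad\phi_j=e^{a_j}=P_j^2/\sigma .
\]
From now on $X$ is the warped product with these functions $\phi_j$, and $o$ is its point with $t=-1$, $z=0$, $\xi=0$. The $j$-th fiber is tiny for $h_j\le-\rho_j$, and it opens in the layer $|h_j|<\rho_j$.

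\begin{lemma}\label{le:est}
The following statements hold.
\begin{itemize}
\item[(a)] $P$ is convex, $P\ge\max\{\theta,h\}$ and $0\le\partial_\rho P\le\partial_hP$. Moreover, $P=\theta+h_+$ if $|h|\ge\rho$. Hence $P_j$ is convex on $\cB$, $\partial_za_j$ is a non-negative multiple of $\zeta_j$, and $|\partial_za_j|\le\partial_ta_j$.
\item[(b)] If $P_j\ge3\theta/2$, then $\partial_ta_j\ge c/D_j$. If also $h_j\le3\rho_j/4$ and $|\zeta_j|\ge2\sigma$, then $|\partial_za_j|\ge c/D_j$.
\item[(c)] For $i=1,2$ we have $|\partial^iP_j|\le C\log^4(2+D_j/\theta)\,P_j/D_j^i$, and likewise for $P$ as a function of $(h,\rho)$ with $\rho\ge\sigma$. Also $|\partial^2P_j|\lesssim(\partial_tP_j+\theta)/\sigma$.
\item[(d)] $r\le3D_j$, $\ \sum_jD_j^{-1}\lesssim1/\sigma$ and $\omega\le C/r$. If $|h_j|\le\rho_j$, then $\rho_j\le2r$.
\item[(e)] If $|h_j|\le2\rho_j$ and $|\zeta_j|\ge\sigma/2$, then $\zeta\neq 0$ and the angle between $\zeta_j$ and $\zeta$ is less than $37^\circ$.
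\end{itemize}
\end{lemma}
\begin{proof}
Write $P=\theta+\rho\Phi(h/\rho)$, where $\Phi(s)=\mathbb E(s+\mathsf Y)_+$. We have $\partial_hP=\mathbb P(\mathsf Y>-h/\rho)$ and $\partial_\rho P=\mathbb E[\mathsf Y;\mathsf Y>-h/\rho]$, and (a) follows. For $h>-\rho$, convexity gives $P-\theta\le(h+\rho)\partial_hP$. If also $h\le3\rho/4$, then $\partial_\rho P/\partial_hP\ge\mathbb E[\mathsf Y\mid \mathsf Y>-3/4]>0$. This proves (b).

As $x=1+s\to0^+$, the functions $\Phi'',\Phi',\Phi$ are comparable to $e^{-1/(2x)}$ times $1,x^2,x^4$, respectively. Hence on $(-1,1]$
\[
\Phi'+\Phi''\le C\Phi\log^4(2/\Phi)\le C(\Phi+\theta/\rho)\log^4(2+\rho/\theta),\qquad\Phi''\le C\Phi'\log^2(2/\Phi')\lesssim\Phi'+\theta .
\]
In the layer $|h_j|<\rho_j$ we have $|\partial P_j|\le C\Phi'$ and $|\partial^2P_j|\le C(\Phi'+\Phi'')/\rho_j$. Outside it, $P_j=\theta+(h_j)_+$. This proves (c).

Finally, $|\zeta-\zeta_j|\le|h_j|/10$ and $\max\{\sigma,|\zeta_j|\}\le\rho_j\le\max\{3\sigma/2,|\zeta_j|\}$. These give the first and last claims of (d), and $D_j\ge c(r+|t-t_j|)$, from which the two sums are bounded. In (e) they give $|\zeta-\zeta_j|\le0.6|\zeta_j|$, and $\arcsin0.6<37^\circ$.
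\end{proof}

\begin{lemma}\label{le:had}
$X$ is a Hadamard manifold. The functions $P_j$ and $G_j:=\max\{2\rho_j+h_j,\,2h_j,\,0\}$ are convex on $X$. At every point, the gradient of each active term of $G_j$ has non-negative inner product with every $\grad a_i$.
\end{lemma}
\begin{proof}
The term $2\rho_j+h_j$ is active exactly when $|h_j|\le2\rho_j$. So each $P_j$, and each active term of each $G_j$, is non-decreasing in $t$ and has a $z$-derivative that vanishes or makes an angle less than $37^\circ$ with $\zeta$, by Lemma~\ref{le:est}(e). Any two of these gradients therefore have non-negative inner product. All these functions are convex on $\cB$, so the claims follow from \eqref{eq:base} and \eqref{eq:sec}.
\end{proof}

The turning of the helix is used only in the next result. Define the quadratic form
\[
\cE(Z)=\alpha^2(1+\omega)|\beta|^2+\sum_j(1+\partial_ta_j)v_j^2 .
\]

\begin{proposition}\label{pr:weight}
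We have $-\Ric\lesssim\alpha^{-6}\cE$ on $X$. Moreover, there is a smooth function $\Psi$ on $X$ with $\Psi(o)=0$, $\ \|\grad\Psi\|\le k^C+d(\cdot,o)$ and $\Hess\Psi\gtrsim\cE$.
\end{proposition}
\begin{proof}
Lemma~\ref{le:est}(a),(c),(d) gives
\begin{gather*}
\sum_j\frac{|\partial^2\phi_j|}{\phi_j}\lesssim\frac{1+\omega}\sigma,\qquad
\frac{\Delta_\cB\phi_j}{\phi_j}\lesssim\frac{1+\partial_ta_j}{\alpha^2\sigma},\\
\sum_i\langle\grad a_i,\grad a_j\rangle\le2\alpha^{-2}\partial_ta_j\sum_i\partial_ta_i\lesssim\frac{\partial_ta_j}{\alpha^2\sigma}.
\end{gather*}
Since $\alpha^2\sigma=\alpha^6$, the first claim follows from \eqref{eq:ric}.

Let $e(u)=(\cos(u/\sigma_i),\sin(u/\sigma_i))_{i=0}^{2k}$. For a power of two $\varsigma\in[\sigma,1]$ and for $u\in[-2,3]$, define the convex function
\[
L_u(t,z)=e(u)\cdot(z-\gamma(u))+\frac{2ut-u^2}{\ell}+\frac\eta5\sqrt{\varsigma^2+(t-u)^2+|z-\gamma(u)|^2}.
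\]
Let $t\in[-2,3]$ and $x=|t-u|\ge\sigma$. At $z=\gamma(t)$ we have
\[
L_u-L_t\le-\eta\sum_i\sigma_i\big(1-\cos(x/\sigma_i)\big)-\frac{x^2}\ell+\frac{\eta x}4\le-\frac{\eta x}{10}.
\]
Indeed, if $x\le\ell$, then some $x/\sigma_i$ lies in $[1,2]$, and the corresponding summand is at least $0.4x$. If $x>\ell$, the quadratic term suffices.

Since $|\partial_zL_u|\lesssim1$, it follows that, where $t\in[-2,3]$ and $|\zeta|\le2\varsigma$, every $u$ attaining $\max_uL_u$ satisfies $|t-u|\lesssim\varsigma$. The square root then gives $\partial^2L_u\gtrsim\varsigma^{-1}I$. So $\max_uL_u$ is convex on $\cB$, and locally strongly convex in this region with modulus $\gtrsim1/\varsigma$.

Mollify $\max_uL_u$ at radius $\sigma/2$ and sum over the $4k+1$ values of $\varsigma$. We obtain a smooth convex function $\psi_1$ on $\cB$ with
\[
|\partial_t\psi_1|\lesssim1/\ell,\qquad|\partial_z\psi_1|\lesssim1,\qquad\partial^2\psi_1\gtrsim r^{-1}I\quad\text{where } t\in[-1,2],\ r\le1 .
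\]
Put $\psi=\alpha^2\psi_1+k^Ct$, with $C$ so large that $\partial_t\psi-\alpha^{-2}|\partial_z\psi|\ge1$. Then $\|\grad\psi\|\lesssim1$ and $\langle\grad\psi,\grad a_j\rangle\ge\partial_ta_j$. We have $\omega\le C/r$ everywhere, and $\omega\le C$ if $t\notin[-1,2]$ or $r>1$. By \eqref{eq:base}, the function $\Psi=\psi-\psi(o)+\frac12d^2(\cdot,o)$ has the stated properties.
\end{proof}

\subsection{The hard functions}\label{sec:f}

We now construct a convex function $f_w$ for each $w\in\{-1,1\}^N$. It is the sum of a part that does not depend on $w$ and a few maxima that do. The first part is not convex, and the maxima will repair it.

We work on the convex set $\Omega=B(o,10)$, where
\begin{equation}\label{eq:Omega}
t\le9,\qquad D_j\le\alpha^{-2}/2,\qquad|\xi_j|\le10\sigma/\theta^2 .
\end{equation}
On $\Omega$ the logarithm in Lemma~\ref{le:est}(c) is $\lesssim1$. In particular, $P_j$ changes by a factor of at most $1.1$ within coordinate distance $D_j/k^C$, and hence within Riemannian distance $\alpha D_j/k^C$. Let $\delta=k^{-C_0}$, where the constant $C_0$ will be fixed last. \emph{The exponents hidden in $\lesssim$ do not depend on $C_0$.} Put
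\[
\nu_j=\phi_j\sqrt{1+\xi_j^2},\qquad T_j=\delta^2\alpha^2\frac{\ell D_j}{\ell+D_j}.
\]
For large $k$ we have $T_j\ge\alpha^8$. Given $w$ and $x\in\Omega$, call the index $j$ \emph{critical} if
\[
|\xi_j-w_j|\ge1/2,\qquad\nu_j\ge T_j,\qquad P_j\ge\alpha^{30}.
\]

The first ingredient decreases at unit speed along each of the $2^N$ lines $\{z=0,\ \xi=w\}$ in $\Omega$. Fix a smooth even function $\lambda$ with $|\lambda'|\le1$ and $\lambda(y)=|y|-1$ for $|y|\ge1/2$. Let $x^\dagger$ be the point with $t=\alpha^{-2}$, $z=0$, $\xi=0$, and define
\[
H(b,\xi)=d\big((b,\lambda(\xi_1),\dots,\lambda(\xi_N)),\,x^\dagger\big)-\alpha^{-2}.
\]

\begin{lemma}\label{le:H}
On $\Omega$ the function $H$ is smooth and $1$-Lipschitz, and $H\ge-t$. There is an absolute constant $C_1$ such that
\[
H''(Z)\ge-k^{C_1}\sum_{j:\,|\xi_j|<1/2}v_j^2/D_j .
\]
\end{lemma}
\begin{proof}
Only the last claim needs an argument. Apply Lemma~\ref{le:rep} to $u=d(\cdot,x^\dagger)$ at the point $y$ in the definition of $H$. Indices with $|\xi_j|\ge1/2$ contribute nothing, so let $|\xi_j|<1/2$. Consider the unit speed geodesic from $x^\dagger$ to $y$. Its length is at least $D_j$, by \eqref{eq:Omega}. We must bound its terminal values $\dot a_j=\langle\grad u,\grad a_j\rangle$ and $\dot\xi_j=\phi_j^{-2}\partial_{\xi_j}u$.

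Near $x^\dagger$ we have $G_j=2h_j$. By convexity, the slope of $G_j$ is at least $-2$ along the whole geodesic. If $|h_j|<\rho_j$ at $y$, this gives $\dot\rho_j\ge-3/2$; otherwise $\partial_\rho P=0$ there. In both cases $-\dot a_j\le\frac52\partial_ta_j\lesssim1/D_j$.

Let $h_j,\rho_j$ denote the values at $y$, and let $\bar\rho=(G_j(y)-h_j)/2=\max\{\rho_j,|h_j|/2\}$. Then $P(h_j,\bar\rho)=P_j(y)$, by Lemma~\ref{le:est}(a). At distance $s$ before $y$ we have $G_j\le G_j(y)+2s$, and therefore $P_j\le P(h_j+s,\bar\rho+3s/2)$. By Lemma~\ref{le:est}(c), this is at most $2P_j(y)$ for $s\le D_j/k^C$. Since $\phi_j^2\dot\xi_j$ is constant along the geodesic,
\[
1\ge|\lambda(\xi_j)|=|\partial_{\xi_j}u(y)|\int\phi_j^{-2}\,ds\gtrsim|\partial_{\xi_j}u(y)|\,\phi_j(y)^{-2}D_j .\qedhere
\]
\end{proof}

The second ingredient repairs the loss at non-critical indices. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and let
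\[
\Gamma=\sum_j\Gamma_j,\qquad\Gamma_j=\frac{\phi_j\nu_j}{D_j}\,\chi\Big(\frac{\phi_j}{T_j}\Big)\chi\Big(\frac{\nu_j}{10T_j}\Big).
\]

\begin{lemma}\label{le:Gamma}
On $\Omega$ we have $\|\grad\Gamma\|\lesssim1$ and
\[
\Gamma''(Z)\ge\sum_{\substack{j\text{ not critical}\\|\xi_j|<1/2}}\frac{v_j^2}{2D_j}-C\sum_{j\text{ critical}}\frac{v_j^2}{D_j}-k^C\delta^2\cE(Z).
\]
\end{lemma}
\begin{proof}
Since $T_j^2\le\delta^4\alpha^4\ell D_j=\delta^4\alpha^2\sigma D_j$, Lemma~\ref{le:est}(d) gives
\begin{equation}\label{eq:sums}
\sum_jT_j^2/D_j^3\le\delta^4\alpha^2\omega,\qquad\sum_jT_j^2/D_j^2\lesssim\delta^4\alpha^2 .
\end{equation}
Only indices with $\phi_j\le2T_j$ and $\nu_j\le20T_j$ contribute to $\Gamma$ and its derivatives. Up to second order, the derivatives of $\Gamma_j$ are bounded by $\phi_j\nu_j/D_j$, times $k^C/D_j$ for each derivative in $b$, and times $C\phi_j/\nu_j$ for each derivative in $\xi_j$. With \eqref{eq:sums}, this gives the gradient bound. By \eqref{eq:geo}, it also gives
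\[
\Big|\Gamma_j''(Z)-\frac{\partial_{\xi_j}^2\Gamma_j}{\phi_j^2}v_j^2\Big|\lesssim\frac{T_j^2}{D_j^3}|\beta|^2+\frac{T_j^2}{\alpha^2D_j^2}\sum_i\partial_ta_i\,v_i^2+\frac{\phi_j}{D_j^2}|\beta||v_j| .
\]
Summed over $j$, the first two terms are $\lesssim\delta^4\cE$. If $P_j\ge\alpha^{30}$, bound the third by $\delta^2v_j^2/D_j+\delta^{-2}T_j^2|\beta|^2/D_j^3$. The sum of these bounds is $\lesssim\delta^2\cE$, by Lemma~\ref{le:est}(b) and \eqref{eq:sums}. If $P_j<\alpha^{30}$, then $\phi_j\le\alpha^{56}$, and the third terms of all such indices add up to at most $\alpha^{40}\cE$.

It remains to examine $g_j=\phi_j^{-2}\partial^2_{\xi_j}\Gamma_j$. If $\nu_j\le10T_j$, then
\[
g_j=\chi(\phi_j/T_j)(1+\xi_j^2)^{-3/2}/D_j\ge0 .
\]
A non-critical index with $|\xi_j|<1/2$ has $\phi_j\le T_j$, so this formula gives $g_j\ge1/(2D_j)$. If $\nu_j>10T_j$ and $\phi_j\le2T_j$, then $|\xi_j|\ge4$ and $g_j\ge-C\phi_j/(\nu_jD_j)\ge-C/D_j$. In this case either $j$ is critical, or $P_j<\alpha^{30}$ and $g_j\ge-\alpha^{40}$. The latter loss is absorbed by $\delta^2\cE$.
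\end{proof}

The third ingredient is the only one that depends on $w$. Let
\[
K_i=\{(b,\xi)\in X:\ \xi_i\le\theta P_i^{-3}\}.
\]
This closed set is convex. Indeed, reparametrize a geodesic by $d\tilde s=P_i^{-4}ds$. Then $\xi_i$ is affine in $\tilde s$, by \eqref{eq:geo}, and $P_i^{-3}$ is concave in $\tilde s$, because its derivative $-3\,dP_i/ds$ is non-increasing. Put
\[
\kappa(y)=k^{-2}\int_0^y\operatorname{arsinh}s\,ds,\qquad\kappa_l=\kappa-\frac{l}{20k}\kappa(1/2),\qquad l=0,\dots,10k .
\]
For $x=(b,\xi)\in\Omega$, let $y_{i,l}$ be the point with base coordinate $b$, with $i$-th fiber coordinate $\kappa_l(\xi_i-w_i)$, and with all other fiber coordinates zero. Define
\[
u_{i,l}(x)=d(y_{i,l},K_i),\qquad U_l=\max_iu_{i,l},\qquad U=\alpha^2(|z|-\ell)_++\sum_{l=0}^{10k}U_l .
\]
Below, $\kappa_l$ and its derivatives are evaluated at $\xi_i-w_i$. By \eqref{eq:Omega}, we have $|\kappa_l'|\le1/2$ and $\kappa_l\le\theta^{-2}/8$. So $u_{i,l}$ is $1$-Lipschitz on $\Omega$, and it vanishes where $P_i\le2\theta$. In particular, $U_l\le10$. Also $\kappa_l''\gtrsim\phi_i/\nu_i$, and $\kappa_l\gtrsim\nu_i/\phi_i$ if $|\xi_i-w_i|\ge1/2$.

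Let $\mathsf c$ be the unit speed shortest geodesic from $K_i$ to $y_{i,l}$, possibly of length zero. If $P_i\ge P_0\ge\alpha^{31}$ along $\mathsf c$, then measuring the displacement in $\xi_i$ gives
\begin{equation}\label{eq:len}
u_{i,l}\ge(P_0^2/\sigma)(\kappa_l-\theta P_0^{-3})\ge P_0^2\kappa_l/\sigma-\alpha^{15}.
\end{equation}
Call $i$ \emph{late} if $h_i\ge\rho_i/2$. For a late index, either $u_{i,l}\ge h_i/2$ or \eqref{eq:len} applies with $P_0=h_i/2\ge\sigma/4$. For a critical index, either $u_{i,l}\ge\alpha D_i/k^C$ or \eqref{eq:len} applies with $P_0=P_i/2$. Hence
\begin{equation}\label{eq:low}
u_{i,l}\gtrsim D_i\ \text{ if $i$ is late and }\kappa_l\ge\frac{\kappa(1/2)}{20k},\qquad\quad u_{i,l}\gtrsim T_i\ \text{ if $i$ is critical}.
\end{equation}

\begin{lemma}\label{le:u}
Let $x\in\Omega$ and $u=u_{i,l}(x)>0$. Along $\mathsf c$, the function $P_i$ is non-decreasing, $\dot z$ is a non-negative multiple of $\zeta_i$, and $V:=\phi_i\dot\xi_i$ is a positive constant multiple of $1/\phi_i$. At the endpoint,
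\[
\frac u{2D_i}\le\dot t\le1,\qquad\dot a_j\ge\tfrac12\dot t\,\partial_ta_j\quad\text{for all }j,
\]
and, in terms of the values at the endpoint,
\begin{equation}\label{eq:u}
u_{i,l}''(Z)\ge\frac34\sum_j\dot a_jv_j^2+\frac{\kappa_l''V}{\phi_i}v_i^2 .
\end{equation}
\end{lemma}
\begin{proof}
The initial velocity of $\mathsf c$ is a positive multiple of $\grad\xi_i+3\theta P_i^{-4}\grad P_i$. With \eqref{eq:geo}, this gives the claim on $V$. By Lemma~\ref{le:had}, the convex functions $P_i$ and $G_j$ start with non-negative slope, so they are non-decreasing along $\mathsf c$.

The velocity of $\mathsf c$ is the gradient of $d(\cdot,K_i)$. The slices $\xi=\text{const}$ are totally geodesic, so this function is convex in $b$. It is also invariant under rotations of $z$ about $\gamma(t_i)$, which gives the claim on $\dot z$. It vanishes when the $t$-coordinate of $y_{i,l}$ is decreased by $h_i+\rho_i\le2D_i$, which gives $\dot t\ge u/(2D_i)$.

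If $|h_j|<\rho_j$, then $\dot G_j\ge0$ reads $\dot\rho_j\ge-\dot t/2$; otherwise $\partial_\rho P=0$. In both cases Lemma~\ref{le:est}(a) gives the bound on $\dot a_j$. Finally, \eqref{eq:u} follows from Lemma~\ref{le:rep}.
\end{proof}

The next lemma is the key step. Although each maximum sees only one index, $U$ is strongly convex in the directions of all critical indices at once.

\begin{lemma}\label{le:U}
On $\Omega$ we have $U''(Z)\gtrsim\delta^2\sum_{j\text{ critical}}v_j^2/D_j$.
\end{lemma}
\begin{proof}
Fix $x$, and for each $l$ fix an index $i_l$ attaining $U_l(x)$. Then $U_l''$ is bounded below by \eqref{eq:u} if $U_l(x)>0$, and by $0$ otherwise. If $|z|>\ell$, the first term of $U$ contributes at least $c\sum_j|\partial_za_j|v_j^2$, by \eqref{eq:base} and $|\gamma|\le\ell/5$; otherwise it contributes at least $0$. All these bounds are diagonal forms in $v$ with non-negative coefficients. So it suffices to find, for each critical $j$, one of them whose $j$-th coefficient is $\gtrsim\delta^2/D_j$.

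Let $j$ be critical. By \eqref{eq:low}, $10\ge U_0\ge\dots\ge U_{10k}\ge\alpha^9$. Hence $U_{l-1}\le2U_l$ for some $l\ge1$. Put $i=i_l$ and $u=U_l$, so that $u\ge u_{j,l}\gtrsim T_j$, and use the notation of Lemma~\ref{le:u}. Both $P_i$ and $P_j$ exceed $2\theta$, so $h_i>-\rho_i$ and $h_j>-\rho_j$.

\emph{Case 1: $i=j$.} Suppose that the initial value of $P_j$ on $\mathsf c$ is at most half of its final value. Then convexity of $P_j$ gives $\dot a_j\ge1/u\ge1/(2D_j)$. Otherwise \eqref{eq:len} applies with $P_0=P_j/2$ and gives $\nu_j\lesssim u\le2D_j$. Moreover, the ratio of the base component of the initial velocity to its fiber component is then $3\theta\|\grad\log P_j\|/(\sigma P_j)\lesssim\alpha^{10}$. So $V\ge1/2$ initially and $V\ge1/8$ at the end. Thus $\kappa_l''V/\phi_j\gtrsim1/\nu_j\gtrsim1/D_j$.

\emph{Case 2: $i$ or $j$ is late.} We claim that $u\gtrsim D_i$. Since $u>0$, we have $\kappa_l(\xi_i-w_i)>0$, and so $\kappa_{l-1}(\xi_i-w_i)\ge\kappa(1/2)/(20k)$. If $i$ is late, then \eqref{eq:low} gives $2u\ge u_{i,l-1}\gtrsim D_i$. If $i$ is not late, then $j$ is, and Lemma~\ref{le:est}(d) with \eqref{eq:low} gives $D_i\le3r\le9D_j\lesssim u_{j,l}\le u$. This proves the claim. Lemmas~\ref{le:u} and~\ref{le:est}(b) now give $\dot t\gtrsim1$ and $\dot a_j\gtrsim1/D_j$.

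\emph{Case 3: $i\ne j$ and neither is late.} By Lemma~\ref{le:est}(d), $40\sigma\le|h_i|+|h_j|\le4r$. Hence $|\zeta_i|,|\zeta_j|\ge0.7r\ge7\sigma$, and $D_i,D_j$ are comparable to $r$. By Lemma~\ref{le:est}(b), $\partial_ta_j\ge|\partial_za_j|\ge c/r$. If $|z|>\ell$, the first term of $U$ is enough.

So let $|z|\le\ell$. Then $r\le2\ell$, and $u\gtrsim T_j\gtrsim\delta^2\alpha^2r$. The angle between $\zeta_i$ and $\zeta_j$ is less than $74^\circ$, by Lemma~\ref{le:est}(e). Therefore
\[
\dot a_j\ge c(\dot t+|\dot z|)/r ,
\]
and it remains to show that $\dot t+|\dot z|\gtrsim\delta^2$. This is clear if $V^2\le1/2$ at the endpoint, because $\dot t^2+\alpha^2|\dot z|^2+V^2=1$. Otherwise $V^2\ge1/2$ along all of $\mathsf c$. On the final portion of $\mathsf c$ of length $\min\{u,\alpha r/k^C\}\gtrsim\delta^2\alpha^2r$, Lemma~\ref{le:est}(b) gives $|\partial_za_i|\ge c/r$. There $\dot z$ and $\ddot z=\alpha^{-2}V^2\partial_za_i$ both point along the fixed direction of $\zeta_i$. Integrating, we get $|\dot z|\gtrsim\delta^2\alpha^2r/(\alpha^2r)=\delta^2$.
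\end{proof}

We now put the three ingredients together.

\begin{proposition}\label{pr:family}
If $C_0$ is a large enough absolute constant and $k$ is large, there are $1\le\Lambda\lesssim1$ and convex $\Lambda$-Lipschitz functions $f_w:X\to\R$, $w\in\{-1,1\}^N$, with $|f_w(o)|\le\Lambda$, such that:
\begin{itemize}
\item[(i)] $\min_{B(o,5)}f_w\le-2.9\,\delta^3$;
\item[(ii)] the sets $\{f_w<-2.1\,\delta^3\}$ are pairwise disjoint;
\item[(iii)] there are oracles for the $f_w$ which, at each point, give at most $(2N)^{10k+1}$ different answers as $w$ varies.
\end{itemize}
\end{proposition}
\begin{proof}
On $\Omega$, let
\[
f_w^0=U+\delta^3\big(H+2k^{C_1}\Gamma+\delta\Psi\big).
\]
By Proposition~\ref{pr:weight} and Lemmas~\ref{le:H}, \ref{le:Gamma} and~\ref{le:U}, there is $C$, independent of $C_0$, such that
\[
(f_w^0)''(Z)\ge(k^{-C}\delta^2-k^C\delta^3)\sum_{j\text{ critical}}\frac{v_j^2}{D_j}+\delta^3(k^{-C}\delta-k^C\delta^2)\,\cE(Z).
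\]
Choose $C_0$ so that both brackets are non-negative and $|\delta\Psi|\le0.1$ on $\Omega$. Then $f_w^0$ is convex on $\Omega$. Its absolute value and its Lipschitz constant are bounded by some $\Lambda\lesssim1$, independent of $w$. Define $f_w=\max\{f_w^0,\Lambda(d(\cdot,o)-6)\}$ on $\Omega$, and $f_w=\Lambda(d(\cdot,o)-6)$ elsewhere. The two formulas agree where $d(\cdot,o)\ge7$, so $f_w$ is convex and $\Lambda$-Lipschitz.

The point with $t=3$, $z=0$, $\xi=w$ lies in $B(o,5)$: starting from $o$, change $\xi$ first and then $t$. At this point $U=\Gamma=0$ and $H=-3$, which gives (i).

For (ii), let $x\in\Omega$ and suppose that $w_j\xi_j\le0$ for some $j$. If $t\le2$, then $f_w\ge-2.1\delta^3$, because $U,\Gamma\ge0$ and $H\ge-t$. If $t>2$, then $P_j\ge1/2$ within distance $1/2$ of $y_{j,0}$, and \eqref{eq:len} shows that $u_{j,0}\ge1/2$. Then $f_w>0$, as is also the case outside $\Omega$. So the signs of $\xi$ determine $w$ on the set in (ii).

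For (iii), replace each maximum by its first active term and return the gradient of the resulting expression. Here a distance or a positive part that vanishes at $x$ is replaced by $0$. This is the gradient of a differentiable local minorant that touches $f_w$ at $x$, so it is a subgradient. The functions $H,\Gamma,\Psi$ do not depend on $w$. Hence the answer at $x$ is determined by the list of pairs $(i_l,w_{i_l})$, $0\le l\le10k$, where $i_l$ is the first index attaining $U_l(x)$.
\end{proof}

\subsection{Positive Ricci curvature and the lower bound}\label{sec:ricci}

We turn the weight $\Psi$ into Ricci curvature by warping with a sphere, a device known from Bakry--\'Emery geometry \cite{Lo}. We then attach an end along a convex boundary, in the spirit of \cite{Per}. The point to check is that convex functions extend with a controlled Lipschitz constant.

\begin{proposition}\label{pr:transfer}
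Let $Y$ be a Hadamard manifold, $o\in Y$ and $A\ge0$. Let $\Psi$ be a smooth function such that $\Hess\Psi>0$, $\|\grad\Psi\|\le1$ and $\Ric+A\Hess\Psi\ge0$ on $B(o,11)$. Then, for every $n\ge\dim Y+C(A+1)$, there are a complete manifold $M$ with $\Ric>0$ that is diffeomorphic to $\R^n$, a point $p_0$, a compact set $\cD\subset B(p_0,11)$ and a map $\pi:\cD\to Y$ with the following property. To each convex $1$-Lipschitz $F:Y\to\R$ with $|F(o)|\le1$ corresponds a convex $100$-Lipschitz $F^\sharp:M\to\R$ such that:
\begin{itemize}
\item[(i)] $F^\sharp$ attains its minimum in $\cD$, and $\min F^\sharp\le\min_{B(o,5)}F$;
\item[(ii)] $F^\sharp\ge F\circ\pi$ on $\cD$, while outside $\cD$ the function $F^\sharp$ is positive and independent of $F$;
\item[(iii)] an oracle answer for $F$ at $\pi(p)$ determines one for $F^\sharp$ at $p\in\cD$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\eta_0>0$ be a small absolute constant, $\mu=1-\eta_0(\Psi-\Psi(o))$ and $q=n-\dim Y$. Let $S$ be the round $q$-sphere of radius $20$. Write $d_1=d(\cdot,o)$ on $Y$, and let $d_2$ be the distance to a fixed pole of $S$. On $W=\{d_1<11\}\times\{d_2<11\}$ take the metric $g_Y+\mu^2g_S$. Let $\pi$ be the projection to $Y$, and let $p_0$ be the point where $d_1=d_2=0$.

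\emph{Curvature.} Split tangent vectors as $Z=(Z_1,Z_2)$. By \cite{BO}, $\Rm(Z,Z')$ is the sum of three terms. The first is $\Rm_Y(Z_1,Z_1')\le0$. The second is the non-negative form $(-\Hess\mu/\mu)\otimes\mu^2g_S$ evaluated at $Z_1\otimes Z_2'-Z_1'\otimes Z_2$. The third is $\mu^{-2}(1/400-\|\grad\mu\|^2)\|Z_2\wedge Z_2'\|^2\ge0$. Given a unit vector $e$, sum over an orthonormal basis of $e^\perp$ that contains $q-2$ vectors tangent to $S$ and orthogonal to $Z_2$. For $q\ge C(A+1)$ and $Z\ne0$ we obtain
\begin{equation}\label{eq:pos}
\Ric(Z,Z)-\Rm(Z,e)\ge\Ric_Y(Z_1,Z_1)+(q-2)\Big[\frac{\eta_0}{\mu}\Hess\Psi(Z_1,Z_1)+c\|Z_2\|^2\Big]>0 .
\end{equation}
Summing over a full basis gives $\Ric>0$ in the same way.

\emph{Convex functions on $W$.} Let $E=d_1^2+d_2^2$ and $Q=d_2^2(1+10^{-4}d_1^2)$. In this paragraph, $|\cdot|$ is the norm of the product metric $g_Y+g_S$. For that metric $\Hess d_1^2\ge2|Z_1|^2$ and $\Hess d_2^2\ge1.7|Z_2|^2$, and therefore
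\[
\Hess Q\ge1.7|Z_2|^2-88\cdot10^{-4}d_2|Z_1||Z_2|+2\cdot10^{-4}d_2^2|Z_1|^2\ge|Z_2|^2+10^{-4}d_2^2|Z_1|^2 .
\]
Relative to the product metric, a geodesic of $W$ has acceleration at most $C\eta_0|Z_2|^2$ in $Y$ and at most $C\eta_0|Z_1||Z_2|$ in $S$. The derivative of $Q$ along $S$ is at most $3d_2$. So, for small $\eta_0$, we have in $W$
\[
\Hess E>0,\qquad Q''(Z)\ge|Z_2|^2/2,\qquad(F\circ\pi)''(Z)\ge-C\eta_0|Z_2|^2 .
\]
Thus $F\circ\pi+Q$ is convex. The set $\cD=\{E\le100\}$ is a smooth closed ball with strictly convex boundary, contained in $B(p_0,11)$. Near $\cD$, both $E$ and $F\circ\pi+Q$ are locally $25$-Lipschitz.

\emph{The end.} In a thin outer collar of $\partial\cD$, write the metric as $du^2+g_u$, $0\le u\le2u_0$, where the slices have shape operator $\mathrm{II}>0$. Choose a smooth concave function $u:[0,\infty)\to[0,2u_0)$ with $u(s)=s$ for $s\le u_0$ and $u'>0$. Let $M$ be $\cD$ with the end $ds^2+g_{u(s)}$ attached. It is complete and diffeomorphic to $\R^n$.

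Let $\Ric_\Sigma$ denote the Ricci tensor of a slice. For a metric $du^2+g_u$, the normal, mixed and tangential parts of the Ricci tensor are
\[
-\tr\partial_u\mathrm{II}-\tr\mathrm{II}^2,\qquad\operatorname{div}\mathrm{II}-d\tr\mathrm{II},\qquad\Ric_\Sigma-\partial_u\mathrm{II}-(\tr\mathrm{II})\,\mathrm{II}.
\]
On the end, $\mathrm{II}$ is replaced by $u'\,\mathrm{II}$. Take $\tilde Z=a\partial_s+Z_0\ne0$, with $Z_0$ tangent to a slice, and put $Z=au'\partial_u+Z_0$. Then
\[
\Ric_M(\tilde Z,\tilde Z)=\Ric_W(Z,Z)+(1-u'^2)(\Ric_\Sigma-\Ric_W)(Z_0,Z_0)-u''\big(a^2\tr\mathrm{II}+\langle\mathrm{II}Z_0,Z_0\rangle\big).
\]
The last term is non-negative. Since $\mathrm{II}>0$, the Gauss equation gives $(\Ric_\Sigma-\Ric_W)(Z_0,Z_0)\ge-\Rm_W(Z,\partial_u)$. So $\Ric_M(\tilde Z,\tilde Z)$ is at least a convex combination of $\Ric_W(Z,Z)$ and the left side of \eqref{eq:pos} with $e=\partial_u$. Hence $\Ric_M>0$.

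\emph{The extension.} Let $\bar E=E$ on $\cD$ and $\bar E=100+25s$ on the end. The signed distance $s$ to $\partial\cD$ is convex on the end and near $\partial\cD$, and near $\partial\cD$ we have $\bar E=\max\{E,100+25s\}$. So $\bar E$ is convex and $25$-Lipschitz. Define
\[
F^\sharp=\max\{F\circ\pi+Q,\ 4\bar E-200\}\ \text{ on }\cD,\qquad F^\sharp=4\bar E-200\ \text{ on the end}.
\]
On $\partial\cD$ the first term is at most $112$ and the second equals $200$. Hence $F^\sharp$ is convex and $100$-Lipschitz. Where $d_1\le5$ and $d_2=0$, we have $F^\sharp=F\circ\pi$. Properties (i)--(iii) follow.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $\ n^{-1/2}\le\varepsilon\le(\log n)^{-C}$ and $\tau,R>0$. Then there are a complete smooth metric with positive Ricci curvature on $M=\R^n$ and a point $p_0\in M$ such that every first-order method, deterministic or randomized, that solves \eqref{eq:P} makes at least
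\[
\frac{(n/\varepsilon)^{2/3}}{(\log n)^C}
\]
oracle calls in the worst case. As a consequence, no complexity bound of the form $\mathcal O(n^a\varepsilon^{-a'})$, with fixed $a<2/3$ and fixed $a'$, holds on all complete manifolds with positive Ricci curvature.
\end{theorem}
\begin{proof}
By scaling the metric and the functions, we may assume that $\tau=100$ and $R=11$. Let $L=(\log n)^{C_2}$, where $C_2$ is a large absolute constant, and assume that $\varepsilon\le1/L$. Put $J=\lfloor(\varepsilon L)^{-2}\rfloor\ge1$, and let $k$ be the largest integer with $2^{6k}JL\le n$. Since $n/(JL)\ge n\varepsilon^2L\ge L$, the integer $k$ is large when $n$ is. Also $k\le\log n$.

Let $Y=X^J$, with the product metric tensor divided by $J$ and with base point $(o,\dots,o)$. By Proposition~\ref{pr:weight}, the function $J^{-1}\sum_{m=1}^J\Psi(x^m)$ has gradient of norm $\lesssim1$ on the ball of radius $11$ in $Y$. After division by a power of $k$, it satisfies the hypotheses of Proposition~\ref{pr:transfer} with $A\lesssim J\alpha^{-6}\le n/L$. Also $\dim Y\le J\alpha^{-6}$. So for large $C_2$ that proposition yields a manifold $M$ of dimension $n$.

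For $\mathbf w=(w^1,\dots,w^J)\in\{-1,1\}^{JN}$, the function
\[
F_{\mathbf w}(x^1,\dots,x^J)=\frac1{\Lambda\sqrt J}\max_mf_{w^m}(x^m)
\]
is convex and $1$-Lipschitz on $Y$, and has absolute value at most $1$ at the base point. Let $g=\delta^3/(\Lambda\sqrt J)$. By Propositions~\ref{pr:family} and~\ref{pr:transfer}, $\min F^\sharp_{\mathbf w}\le-2.9g$, and the sets $\{F^\sharp_{\mathbf w}<-2.1g\}$ are pairwise disjoint. For large $C_2$ we have $0.8g\ge0.8\,\delta^3\varepsilon L/\Lambda>\varepsilon\tau R$. So no point of $M$ satisfies \eqref{eq:P} for two different values of $\mathbf w$.

Let the oracle for $F_{\mathbf w}$ use the first active index $m$ and the oracle of Proposition~\ref{pr:family}. Then, at each point of $M$, the oracles for the functions $F_{\mathbf w}^\sharp$ give at most $b_0=J(2N)^{10k+1}$ different answers. A deterministic method that makes at most $I$ calls has at most $b_0^I$ possible outputs on this family. It therefore succeeds for at most $b_0^I$ values of $\mathbf w$. Averaging over the random choices, any method that solves \eqref{eq:P} must satisfy $b_0^I\ge2^{JN-1}$. Finally, $\log b_0\le C\log^2n$, and
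\[
JN\ge cJ\,2^{4k}\ge cJ\Big(\frac n{JL}\Big)^{2/3}\ge c\,(n/\varepsilon)^{2/3}L^{-4/3}.
\]
This proves the first statement. The second follows by taking $\varepsilon=(\log n)^{-C}$.
\end{proof}

\section{Final remarks}

The dimension-free subgradient bound of \cite{BFM} does not extend to non-negative Ricci curvature, whatever method is used. In the range of Theorem~\ref{th:main}, the worst-case complexity over this class lies between $(n/\varepsilon)^{2/3}$ and $n/\varepsilon$, up to powers of $\log n$. We have not determined the exact exponent. The lower bound has the same form as the rate $(R/r)^{2/3}$ for Euclidean optimization with an oracle for balls of radius $r$ \cite{Ca}, taken at $r=\varepsilon R/n$. This suggests that $2/3$ may be sharp, but we have no matching method. Our proof also requires $\varepsilon\le(\log n)^{-C}$, and it leaves open whether substantially more than $\sqrt n$ calls can be necessary at a fixed accuracy.

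\end{document}
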